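\documentclass[a4paper]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ct}[1]{\langle #1\rangle}

\title{A short proof of the residual gap bounds for cross-interactive residual smoothing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Aihara, Imakura, and Morikuni bounded, to first order in the unit roundoff, the residual gap of cross-interactive residual smoothing for linear systems with multiple right-hand sides.
Their proof estimates the local rounding errors one at a time.
We obtain the same bounds, under the same normwise rounding model and zero initial guess, by a substitution.
Eliminating the direction matrix between the computed updates of the approximation and the residual leaves one exact identity between consecutive iterates, from which all of the constants can be read.
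No intermediate quantity has to be estimated, and no higher-order term is discarded.
\end{abstract}

\section{Introduction}\label{sec1}

Let $A\in\mathbb{R}^{n\times n}$ be nonsingular and $B\in\mathbb{R}^{n\times s}$.
Many Lanczos-type solvers for
\begin{align*}
AX=B
\end{align*}
advance an approximation and its residual by
\begin{align}
X_{k+1}=X_k+\alpha_kP_k,\quad R_{k+1}=R_k-\alpha_k(AP_k), \label{rec}
\end{align}
with a scalar $\alpha_k$ and a direction matrix $P_k$.
Rounding errors produce a residual gap $G_{R_k}:=(B-AX_k)-R_k$, which limits the attainable accuracy.
Sleijpen and van der Vorst \cite{SV} and Greenbaum \cite{Gr} related this gap to the largest residuals and approximations met during the iteration.

Residual smoothing removes the peaks of the residual norms.
Gutknecht and Rozlo\v{z}n\'{\i}k \cite{GR} showed, however, that its conventional forms, including that of Zhou and Walker \cite{ZW}, leave the attainable accuracy unimproved.
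Cross-interactive residual smoothing (CIRS) addresses this by rebuilding the primary iterates from the smoothed ones.
It was developed for $s=1$ by Aihara, Komeyama, and Ishiwata \cite{AKI}, and for general $s$ by Aihara, Imakura, and Morikuni \cite{AIM}.
The later paper \cite{AIM2} treats a matrix-valued smoothing parameter and inexact orthonormalization.

Write $\hat Y_k$ and $\hat S_k$ for the smoothed approximation and residual of CIRS, and $X_k$ and $R_k$ for the primary ones.
The main result of \cite{AIM}, Theorem~4.3 there, states that for a zero initial guess and up to terms of order $\uu^2$,
\begin{align}
\begin{split}
\|G_{R_k}\| &\le k(5+2m)\uu\|A\|\max_{0<j\le k}\|\hat Y_j\|+5(k+1)\uu\max_{0\le j\le k}\|\hat S_j\|\\
&\quad+(2+m)\uu\|A\|\|X_k\|+2\uu\|R_k\|.
\end{split}\label{target}
\end{align}
Here $\uu$ is the unit roundoff, and each row of $A$ has at most $m$ nonzero entries.
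The first line of \eqref{target} also bounds the gap of the smoothed pair \cite[Theorem~4.2]{AIM}.
The point of both bounds is that earlier primary iterates, however large, do not appear.

The proof in \cite{AIM}, which follows \cite{AKI}, is a forward error analysis.
Each of the five rounding errors in a step of \eqref{rec} is bounded in terms of intermediate quantities, which are then bounded, to first order, by the neighboring iterates.
These estimates are restated for the four sequences of CIRS and accumulated.
We avoid the estimates altogether: we solve the computed update of $X_k$ for $\alpha_kP_k$ and substitute the result into the computed update of $R_k$.
CIRS then needs no error analysis of its own, because its $k$th primary pair is the end point of $k+1$ steps of \eqref{rec}.

The tools are classical.
We use the rank-one perturbation of Rigal and Gaches \cite{RG} and the error counters of Stewart \cite{St}; see also \cite[chapters~3 and~7]{Hi}.
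Summing the changes of the gap over the steps is as in \cite{AIM,Gr,SV}.
Our contribution is the elimination and the treatment of the primary pair as one further step.

Section~\ref{sec2} carries out the elimination, and section~\ref{sec3} deduces \eqref{target}.
Section~\ref{sec4}, which is not needed for \eqref{target}, applies the argument to two other recursions from \cite{AIM}.
Section~\ref{sec5} concludes.

All matrix norms $\|\cdot\|$ are Frobenius norms, and $\|\cdot\|_{\op}$ is the induced norm of a linear map on $\mathbb{R}^{n\times s}$.
We identify $A$ with the map $Z\mapsto AZ$, so that $\|A\|_{\op}\le\|A\|$.
As in \cite{AIM}, all iterations start from $X_0=O$ and $R_0=B$.

\section{Elimination of the direction matrix from recursion formulas}\label{sec2}

Let $\mathbb{F}$ be the set of floating point numbers and $0<\uu<1$.
Our only assumption on the arithmetic is the model of \cite[section~2]{AIM}: for $P,Q\in\mathbb{F}^{n\times s}$ and $\alpha\in\mathbb{F}$, the computed results $\fl(\cdot)$ satisfy
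\begin{align}
\begin{gathered}
\|\fl(P\pm Q)-(P\pm Q)\|\le\uu(\|P\|+\|Q\|),\\
\|\fl(\alpha P)-\alpha P\|\le\uu\|\alpha P\|,\qquad
\|\fl(AP)-AP\|\le m\uu\|A\|\|P\|.
\end{gathered}\label{model}
\end{align}

An error $E$ with $\|E\|\le\varepsilon\|P\|$ is the image of $P$ under a linear map of norm at most $\varepsilon$, namely $Z\mapsto\mathrm{tr}(P^\top Z)E/\|P\|^2$ (the zero map if $P=O$).
After splitting the error of a sum in the ratio $\|P\|:\|Q\|$, we can therefore write \eqref{model} as
\begin{align}
\fl(P\pm Q)=\ct1P\pm\ct1Q,\qquad \fl(\alpha P)=\ct1(\alpha P),\qquad \fl(AP)=\tilde AP. \label{mult}
\end{align}
Here $\tilde A$ is a linear map on $\mathbb{R}^{n\times s}$ with $\|\tilde A-A\|_{\op}\le m\uu\|A\|$.
The counter $\ct j$ stands for a product of $j$ linear maps $(I+\Delta)^{\pm1}$ with $\|\Delta\|_{\op}\le\uu$, possibly a different product at each occurrence.
Thus $\ct i\ct j=\ct{i+j}$ and $\ct j^{-1}=\ct j$.
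The choice of these maps depends on the operands, but once chosen they are linear on the whole space.
They need not be left multiplications by $n\times n$ matrices, so the obstruction to $\fl(AP)=AP+\Delta P$ noted in \cite[section~2]{AIM} does not arise.

For $t\ge0$, put $\gamma_t:=(1-\uu)^{-t}-1=t\uu+O(\uu^2)$.
Then $t\uu\le\gamma_t$ and $\gamma_i+\gamma_j+\gamma_i\gamma_j=\gamma_{i+j}$.
Each factor $(I+\Delta)^{\pm1}$ lies within $\uu/(1-\uu)=\gamma_1$ of $I$, so multiplying out gives the usual bounds
\begin{align}
\|\ct j-I\|_{\op}\le\gamma_j,\qquad \|\tilde A\ct j-A\|_{\op}\le\gamma_{j+m}\|A\|. \label{count}
\end{align}

\begin{theorem}\label{thm1}
Let $X_j$ and $R_j$ be computed from $(X_0,R_0)=(O,B)$ by \eqref{rec} under the model \eqref{model}, with arbitrary $\alpha_j\in\mathbb{F}$ and $P_j\in\mathbb{F}^{n\times s}$.
Then, for $k\ge1$,
\begin{align}
\|G_{R_k}\|\le\sum_{j=0}^{k-1}\bigl(\gamma_{5+2m}\|A\|\|X_j\|+\gamma_5\|R_j\|\bigr)+\gamma_{2+m}\|A\|\|X_k\|+\gamma_2\|R_k\|. \label{chain}
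\end{align}
\end{theorem}
\begin{proof}
Consider one step from $(X,R)$ to $(X',R')$, and let $W$ be the exact product $\alpha_jP_j$ of that step.
By \eqref{mult},
\begin{align*}
X'=\ct1X+\ct2W,\qquad R'=\ct1R-\ct2\tilde AW.
\end{align*}
Hence $W=\ct2X'-\ct3X$ and $\tilde AW=\ct3R-\ct2R'$.
Substituting the first equation into the second gives
\begin{align}
\tilde A\ct2X'+\ct2R'=\tilde A\ct3X+\ct3R. \label{key}
\end{align}
By \eqref{count}, it follows that
\begin{align*}
\|(AX'+R')-(AX+R)\|\le\gamma_{2+m}\|A\|\|X'\|+\gamma_2\|R'\|+\gamma_{3+m}\|A\|\|X\|+\gamma_3\|R\|.
\end{align*}
Now sum over the $k$ steps, using $AX_0+R_0=B$ and $\gamma_i+\gamma_j\le\gamma_{i+j}$.
\end{proof}

Identity \eqref{key} is the finite precision form of the conservation law $AX'+R'=AX+R$.
Replacing the norms in \eqref{chain} by their maxima, with $X_0=O$, gives \cite[Theorem~2.1]{AIM}.
We keep the last pair separate because it supplies the second line of \eqref{target}.

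\section{Residual gap of CIRS}\label{sec3}

CIRS \cite[section~3.2]{AIM} starts from $\hat Y_0=O$, $\hat S_0=B$, $\hat V_0=O$, and $\hat\zeta_0=1$.
At iteration $k\ge1$, the primary method supplies a direction matrix $\hat P_{k-1}$, and the following are evaluated in floating point arithmetic:
\begin{gather}
\hat V_k=\hat\zeta_{k-1}\hat V_{k-1}+\hat P_{k-1},\quad \hat U_k=A\hat V_k,\quad
\hat\eta_k=\frac{\mathrm{tr}(\hat S_{k-1}^\top\hat U_k)}{\mathrm{tr}(\hat U_k^\top\hat U_k)},\quad \hat\zeta_k=1-\hat\eta_k,\notag\\
\hat Y_k=\hat Y_{k-1}+\hat\eta_k\hat V_k,\quad \hat S_k=\hat S_{k-1}-\hat\eta_k\hat U_k,\label{smooth}\\
X_k=\hat Y_k+\hat\zeta_k\hat V_k,\quad R_k=\hat S_k-\hat\zeta_k\hat U_k.\label{primary}
\end{gather}
The pair $(X_k,R_k)$ is then passed back to the primary method.
Below, all symbols denote computed values, and $G_{\hat S_k}:=(B-A\hat Y_k)-\hat S_k$.

\begin{theorem}[{cf.~\cite[Theorems~4.2 and~4.3]{AIM}}]\label{thm2}
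After $k\ge1$ iterations of CIRS from a zero initial guess under the model \eqref{model},
\begin{align*}
\|G_{\hat S_k}\|&\le\beta_k:=k\gamma_{5+2m}\|A\|\max_{0<j\le k}\|\hat Y_j\|+(k+1)\gamma_5\max_{0\le j\le k}\|\hat S_j\|,\\
\|G_{R_k}\|&\le\beta_k+\gamma_{2+m}\|A\|\|X_k\|+\gamma_2\|R_k\|.
\end{align*}
\end{theorem}
\begin{proof}
Since $\hat U_j=\fl(A\hat V_j)$, both \eqref{smooth} and \eqref{primary} are computed steps of the form \eqref{rec}.
Apply Theorem~\ref{thm1} to the first $k$ steps, and then to all $k+1$ steps, of
\begin{align*}
(O,B)=(\hat Y_0,\hat S_0)\to(\hat Y_1,\hat S_1)\to\dots\to(\hat Y_k,\hat S_k)\to(X_k,R_k).
\end{align*}
In either case the terms containing $\hat Y_j$ or $\hat S_j$ add up to at most $\beta_k$, because $\hat Y_0=O$.
\end{proof}

As $\gamma_t=t\uu+O(\uu^2)$, this proves \eqref{target} and its counterpart for $G_{\hat S_k}$, with the constants of \cite{AIM}.
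It also controls the terms omitted there.
Indeed, Bernoulli's inequality gives $\gamma_j\le j\uu/(1-j\uu)$ for integers $0\le j<1/\uu$.
Hence, if $(5+2m)\uu<1$, then \eqref{target} holds with nothing omitted, for every $k\ge1$, once its right-hand side is divided by $1-(5+2m)\uu$.

\section{Application to block recursions and Sylvester equation}\label{sec4}

For two further recursions we add to \eqref{model}, as in \cite{AIM}, the assumption
\begin{align}
\|\fl(P\alpha^\square)-P\alpha^\square\|\le s\uu\|P\|\|\alpha^\square\|,\qquad \alpha^\square\in\mathbb{F}^{s\times s}. \label{model2}
\end{align}
We begin with the updates used by block solvers.

\begin{theorem}[{cf.~\cite[Theorem~2.2]{AIM}}]\label{thm3}
Assume \eqref{model}, \eqref{model2}, and $s\sqrt s\,\uu<1$.
Let $X_{j+1}=X_j+Q_j\alpha_j^\square$ and $R_{j+1}=R_j-(AQ_j)\alpha_j^\square$ be computed from $(O,B)$, where each $Q_j$ has exactly orthonormal columns.
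Then, with $\mu:=(m+2s+ms\uu)\sqrt s/(1-s\sqrt s\,\uu)$ and $k\ge1$,
\begin{align*}
\|G_{R_k}\|\le k\gamma_{3+2\mu}\|A\|\max_{0<j\le k}\|X_j\|+(k+1)\gamma_3\max_{0\le j\le k}\|R_j\|.
\end{align*}
\end{theorem}
\begin{proof}
In one step, put $W:=\fl(Q\alpha^\square)$, $Z:=\fl(\fl(AQ)\alpha^\square)$, and $\rho:=\|Q\|\|\alpha^\square\|$.
Orthonormality gives $\rho=\sqrt s\|Q\alpha^\square\|\le\sqrt s(\|W\|+s\uu\rho)$, so $\rho\le\sqrt s\|W\|/(1-s\sqrt s\,\uu)$.
Passing from $Z$ to $AW$ through $\fl(AQ)\alpha^\square$ and $AQ\alpha^\square$, we obtain
\begin{align*}
\|Z-AW\|\le\bigl(s(1+m\uu)+m+s\bigr)\uu\|A\|\rho\le\mu\uu\|A\|\|W\|.
\end{align*}
Thus $X'=\ct1X+\ct1W$ and $R'=\ct1R-\ct1\tilde AW$, where $\|\tilde A-A\|_{\op}\le\mu\uu\|A\|$.
Eliminating $W$ gives $\tilde A\ct1X'+\ct1R'=\tilde A\ct2X+\ct2R$.
Apply \eqref{count} with $\mu$ in place of $m$, and sum as before.
\end{proof}

For the Sylvester equation $\mathcal A(X):=AX-XC=B$ with $C\in\mathbb{F}^{s\times s}$, the map $\mathcal A$ takes the place of $A$ in the recursions and the gaps.
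It is evaluated as $\fl(\fl(AP)-\fl(PC))$.

\begin{theorem}[{cf.~\cite[Theorem~6.1]{AIM}}]\label{thm4}
Under \eqref{model} and \eqref{model2}, Theorems~\ref{thm1} and~\ref{thm2} hold for $\mathcal A$, with $\|A\|$ replaced by $a:=\|A\|+\|C\|$ and $m$ replaced by
$\nu:=[(1+m+m\uu)\|A\|+(1+s+s\uu)\|C\|]/a$.
\end{theorem}
\begin{proof}
The proofs use only the linearity of $A$, the bound $\|A\|_{\op}\le\|A\|$, and the last inequality in \eqref{model}.
The map $\mathcal A$ is linear, $\|\mathcal A\|_{\op}\le a$, and the error in evaluating $\mathcal A(P)$ is at most
\[
\uu\bigl[m\|A\|+s\|C\|+(1+m\uu)\|A\|+(1+s\uu)\|C\|\bigr]\|P\|=\nu\uu a\|P\|. \qedhere
\]
\end{proof}

Up to $O(\uu)$, we have $3+2\mu=3+4s\sqrt s+2m\sqrt s$ and $(5+2\nu)a=(7+2m)\|A\|+(7+2s)\|C\|$.
These are again the constants of \cite{AIM}.

\section{Concluding remarks}\label{sec5}

Under the model \eqref{model} and with a zero initial guess, both residual gap bounds for CIRS follow from the single identity \eqref{key}, which also explains their constants.
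A pair receives the weights $(2+m,2)$ when a step ends at it, and $(3+m,3)$ when a step starts from it.
On the path to $(X_k,R_k)$, each smoothed pair after the initial one plays both roles, which gives $(5+2m,5)$.
The current primary pair plays only the first role, and the earlier primary pairs are not on the path at all.

\begin{thebibliography}{99}

\bibitem{AIM}
K.~Aihara, A.~Imakura, and K.~Morikuni,
\emph{Cross-interactive residual smoothing for global and block Lanczos-type solvers for linear systems with multiple right-hand sides},
SIAM J. Matrix Anal. Appl., 43 (2022), pp.~1308--1330.
Theorem and section numbers refer to arXiv:2106.00284.

\bibitem{AIM2}
K.~Aihara, A.~Imakura, and K.~Morikuni,
\emph{Block cross-interactive residual smoothing for Lanczos-type solvers for linear systems with multiple right-hand sides},
arXiv:2412.19488.

\bibitem{AKI}
K.~Aihara, R.~Komeyama, and E.~Ishiwata,
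\emph{Variants of residual smoothing with a small residual gap},
BIT, 59 (2019), pp.~565--584.

\bibitem{Gr}
A.~Greenbaum,
\emph{Estimating the attainable accuracy of recursively computed residual methods},
SIAM J. Matrix Anal. Appl., 18 (1997), pp.~535--551.

\bibitem{GR}
M.~H. Gutknecht and M.~Rozlo\v{z}n\'{\i}k,
\emph{Residual smoothing techniques: Do they improve the limiting accuracy of iterative solvers?},
BIT, 41 (2001), pp.~86--114.

\bibitem{Hi}
N.~J. Higham,
\emph{Accuracy and Stability of Numerical Algorithms},
2nd ed., SIAM, Philadelphia, 2002.

\bibitem{RG}
J.~L. Rigal and J.~Gaches,
\emph{On the compatibility of a given solution with the data of a linear system},
J. ACM, 14 (1967), pp.~543--548.

\bibitem{SV}
G.~L.~G. Sleijpen and H.~A. van der Vorst,
\emph{Reliable updated residuals in hybrid Bi-CG methods},
Computing, 56 (1996), pp.~141--163.

\bibitem{St}
G.~W. Stewart,
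\emph{Introduction to Matrix Computations},
Academic Press, New York, 1973.

\bibitem{ZW}
L.~Zhou and H.~F. Walker,
\emph{Residual smoothing techniques for iterative methods},
SIAM J. Sci. Comput., 15 (1994), pp.~297--312.

\end{thebibliography}

\end{document}
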